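# A Short Proof of the Robust Estimation Error Bounds for Decoupled Moving Horizon SLAM

Claude

*Autonomous unpublished manuscript*

***Abstract*—Trisovic, Didier, Muntwiler and Zeilinger derived error bounds for a decoupled moving horizon estimation (MHE) scheme for simultaneous localization and mapping (SLAM). If the ego-state is exponentially detectable and the horizons are long enough, the ego-state estimate is robustly exponentially stable, and each static landmark obeys an error bound that improves with the number of informative horizons. We give a short, self-contained proof of this result under the same horizon conditions. It examines one optimization problem per estimator, namely the one with the largest discounted error, and bounds the current error by a single noise sample or initial error. The landmark case reduces to ordinary MHE once the unused time steps are deleted. No error recursion is unrolled and no geometric series is summed. The proof also dispenses with the Lipschitz assumption and removes a growing prefactor from the landmark bound.**

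## I. Introduction

In simultaneous localization and mapping (SLAM), a robot estimates its own state and the positions of surrounding landmarks from noisy measurements. The task can be treated by filtering [1] or by optimization [2]. Moving horizon estimation (MHE) belongs to the second group. It fits a trajectory to a window of recent data and represents older data by an earlier estimate.

Robust stability of MHE follows from incremental input/output-to-state stability (i-IOSS) under suitable conditions on the cost and horizon [3], [4]. Landmarks add a difficulty, since they are constant parameters that are observed only intermittently. MHE with insufficiently excited parameters is studied in [5], [6]. For SLAM, Trisovic et al. [7] build on an earlier decoupled scheme (their reference 11) and update each landmark only on informative horizons. Their main result, [7, Prop. 1], bounds both the ego-state and landmark errors. Its proof imports the stability theorem of [4], repeats the underlying argument for the landmarks, unrolls the resulting recursion, and converts nested sums into maxima.

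This paper gives a shorter proof, under the detectability and horizon conditions of [7] and without importing a stability theorem. It rests on two observations. First, at the time where the discounted error is largest, the prior error can be absorbed into the current one, so a single window suffices. Second, after the unused time steps are deleted, the landmark estimator is an ordinary MHE, so it needs no separate analysis.

The one-window inequality used below is due to Schiller et al. [4, Thm. 1], and the selection of informative horizons is that of [7], compare also [5]. Absorption in an exponentially weighted maximum is a classical small-gain device [8], [9], related to Razumikhin arguments [10]. Related uses of maxima in MHE appear in [3, Thm. 20] and [11]. Our contribution is the reduction of the whole of [7, Prop. 1] to one such absorption step.

Section II proves the MHE estimate, and Section III describes the SLAM model. Section IV states the decoupled scheme and proves the main result. Section V compares the argument with existing proofs and discusses the assumptions.

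*Notation:* We write $\mathbb I_{[a,b]}$ for the integers in $[a,b]$, $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\|x\|_P^2=x^\top Px$ for $P\succeq0$. The smallest eigenvalue of $P$ is $\lambda_{\min}(P)$. For $P,S\succ0$, the largest generalized eigenvalue is $\lambda_{\max}(P,S)$, so that $\|x\|_P^2\le\lambda_{\max}(P,S)\|x\|_S^2$. A maximum over an empty set is zero.

## II. Preliminaries

Consider the system

$$
x_{k+1}=f(x_k,u_k,w_k),\qquad y_k=h(x_k,u_k,w_k),\tag{1}
$$

with state $x_k\in\mathbb X$, known input $u_k\in\mathbb U$, noise $w_k\in\mathbb W$, and $f:\mathbb X\times\mathbb U\times\mathbb W\to\mathbb X$. All trajectories, true or estimated, take values in these sets.

**Definition 1** ([4], [7])**.** An *i-IOSS Lyapunov function* for (1), with parameters $\eta\in[0,1)$, $\underline U,\overline U\succ0$ and $Q,R\succeq0$, is a function $V$ satisfying

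$$
\|x-\tilde x\|_{\underline U}^2\le V(x,\tilde x)\le\|x-\tilde x\|_{\overline U}^2,
$$

$$
V(f(x,u,w),f(\tilde x,u,\tilde w))\le\eta V(x,\tilde x)+\|w-\tilde w\|_Q^2+\|h(x,u,w)-h(\tilde x,u,\tilde w)\|_R^2
$$

for all $x,\tilde x\in\mathbb X$, $u\in\mathbb U$ and $w,\tilde w\in\mathbb W$.

Fix an initial estimate $\hat x_0$ and a horizon $M\ge1$, and let $M_k=\min\{k,M\}$. At time $k\ge1$, the MHE minimizes

$$
J_k=2\eta^{M_k}\|\hat x_{k-M_k|k}-\hat x_{k-M_k}\|_{\overline U}^2+\sum_{i=k-M_k}^{k-1}\eta^{k-i-1}\Big(2\|\hat w_{i|k}\|_Q^2+\|\hat y_{i|k}-y_i\|_R^2\Big)\tag{2}
$$

over the trajectories $(\hat x_{\cdot|k},\hat w_{\cdot|k},\hat y_{\cdot|k})$ of (1) on $\mathbb I_{[k-M_k,k]}$ with the given inputs. As in [7], all MHE problems are taken to have a minimizer. Its final state is the estimate $\hat x_k$, and the error is $\hat e_k=x_k-\hat x_k$.

We call the window ending at $k$ *detectable* if any two trajectories on it with the given inputs satisfy

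$$
\|x_k-\tilde x_k\|_{\underline U}^2\le\eta^{M_k}\|x_{k-M_k}-\tilde x_{k-M_k}\|_{\overline U}^2+\sum_{i=k-M_k}^{k-1}\eta^{k-i-1}\Big(\|w_i-\tilde w_i\|_Q^2+\|y_i-\tilde y_i\|_R^2\Big).\tag{3}
$$

If (1) has an i-IOSS Lyapunov function, then applying its decrease inequality $M_k$ times shows that every window is detectable.

**Definition 2** ([4], [7])**.** An estimator is *robustly globally exponentially stable* (RGES) if there are $C_1,C_2>0$ and $\lambda_1,\lambda_2\in[0,1)$ such that

$$
\|\hat e_k\|\le\max\Big\{C_1\lambda_1^k\|\hat e_0\|,\ \max_{j\in\mathbb I_{[0,k-1]}}C_2\lambda_2^{k-j-1}\|w_j\|\Big\}
$$

for every $k\ge0$, every initial estimate and every trajectory of (1).

We regard the initial error as one more noise sample by setting

$$
w_{-1}:=\hat e_0 .
$$

**Theorem 1.** *Let $\rho:=4\eta^M\lambda_{\max}(\overline U,\underline U)<1$, and let $\lambda\in(0,1)$ satisfy $\lambda^{2M}>\rho$. There is a constant $C\ge1$, depending only on $\lambda$, $M$, $\eta$ and the weight matrices, with the following property. Let $k\ge0$, and suppose that at each positive time $n\in\{k,k-M,k-2M,\dots\}$ the window ending at $n$ is detectable and $\hat x_n$ is the MHE estimate. Then*

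$$
\|\hat e_k\|\le C\lambda^{k-j-1}\|w_j\|\qquad\text{for some } j\in\mathbb I_{[-1,k-1]}.\tag{4}
$$

*Proof:* Among the nonnegative times $k,k-M,k-2M,\dots$, choose $n$ maximizing $\lambda^{k-n}\|\hat e_n\|_{\underline U}$. Then choose $j$ with $\max\{n-M,-1\}\le j\le n-1$ maximizing $\|w_j\|$. We claim that

$$
\|\hat e_n\|_{\underline U}^2\le\theta\|\hat e_n\|_{\underline U}^2+c\|w_j\|^2,\tag{5}
$$

where $\theta=\rho\lambda^{-2M}<1$ and $c=\|\underline U\|+4\|\overline U\|+4M\|Q\|$.

For $n=0$ this holds because $w_j=\hat e_0$. For $n\ge1$, let $J^*$ and $J^\circ$ be the values of $J_n$ at the minimizer and at the true trajectory. The latter is feasible and has zero output residual. Apply (3) to these two trajectories. Using $\|a-b\|_P^2\le2\|a\|_P^2+2\|b\|_P^2$ on the noise terms and on the deviations of the two initial states from $\hat x_{n-M_n}$, we get

$$
\|\hat e_n\|_{\underline U}^2\le J^*+J^\circ\le2J^\circ=4\eta^{M_n}\|\hat e_{n-M_n}\|_{\overline U}^2+4\sum_{i=n-M_n}^{n-1}\eta^{n-i-1}\|w_i\|_Q^2.\tag{6}
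$$

The second term on the right is at most $4M\|Q\|\|w_j\|^2$. If $n<M$, then $\hat e_{n-M_n}=w_{-1}$, and the first term is at most $4\|\overline U\|\|w_j\|^2$. If $n\ge M$, the choice of $n$ gives $\|\hat e_{n-M}\|_{\underline U}\le\lambda^{-M}\|\hat e_n\|_{\underline U}$, and the first term is at most $\theta\|\hat e_n\|_{\underline U}^2$. This proves (5).

The choice of $n$, inequality (5) and $n\le j+M$ now give

$$
\|\hat e_k\|_{\underline U}\le\lambda^{k-n}\|\hat e_n\|_{\underline U}\le\sqrt{\frac{c}{1-\theta}}\;\lambda^{k-j-M}\|w_j\|.
$$

Hence (4) holds with $C=\lambda^{1-M}\sqrt{c/((1-\theta)\lambda_{\min}(\underline U))}$. ∎

## III. Problem Formulation

We use the SLAM model of [7]. The robot has ego-state $x_k^s$, and the environment consists of $L$ static landmarks $x^{e,l}\in\mathbb X^{e,l}$. The dynamics and measurements are

$$
x_{k+1}^s=f^s(x_k^s,u_k,v_k^s),\qquad y_k^s=h^s(x_k^s,\xi_k^s),\tag{7}
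$$

$$
y_k^{e,l}=a_k^{e,l}\,h^e(x_k^s,x^{e,l},\xi_k^{e,l}),\qquad l\in\mathbb I_{[1,L]}.\tag{8}
$$

The known matrix $a_k^{e,l}$ is the identity when landmark $l$ is visible at time $k$, and zero otherwise. System (7) has the form (1) with the stacked noise $w_k^s=(v_k^s,\xi_k^s)$.

The goal is to bound the errors $\hat e_k^s=x_k^s-\hat x_k^s$ and $\hat e_k^{e,l}=x^{e,l}-\hat x_k^{e,l}$ without any condition on how often the landmarks are seen.

## IV. Decoupled MHE for SLAM

We first recall the scheme of [7] and then prove its error bounds. The ego-state is estimated from (7) alone.

**Assumption 1.** System (7) has an i-IOSS Lyapunov function with parameters $\eta_s,\underline U^s,\overline U^s,Q^s,R^s$.

The landmark estimator treats the ego-state error as additional noise. To this end, (8) is written as

$$
y_k^{e,l}=a_k^{e,l}\,\overline h^e(\hat x_k^s,x^{e,l},\overline\xi_k^{e,l}),\qquad\overline\xi_k^{e,l}=(\xi_k^{e,l},\hat e_k^s)\in\overline{\mathbb W}^{e,l},\tag{9}
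$$

for instance with $\overline h^e(\hat x,z,(\xi,e))=h^e(\hat x+e,z,\xi)$. For each landmark, fix $\eta_{e,l}\in[0,1)$, $\underline U^{e,l},\overline U^{e,l}\succ0$ and $Q^{e,l},R^{e,l}\succeq0$. We abbreviate $g_i^l(z,d)=a_i^{e,l}\,\overline h^e(\hat x_i^s,z,d)$.

**Definition 3** ([7])**.** The horizon of length $M$ ending at $k\ge M$ is *informative* for landmark $l$ if

$$
\begin{aligned}
\|z-\tilde z\|_{\underline U^{e,l}}^2\le{}&\eta_{e,l}^M\|z-\tilde z\|_{\overline U^{e,l}}^2\\
&+\sum_{i=k-M}^{k-1}\eta_{e,l}^{k-i-1}\Big(\|d_i-\tilde d_i\|_{Q^{e,l}}^2+\|g_i^l(z,d_i)-g_i^l(\tilde z,\tilde d_i)\|_{R^{e,l}}^2\Big)
\end{aligned}\tag{10}
$$

for all $z,\tilde z\in\mathbb X^{e,l}$ and $d_i,\tilde d_i\in\overline{\mathbb W}^{e,l}$.

**Algorithm 1** (decoupled SLAM MHE [7])**.** Start from $\hat x_0^s$ and $\hat x_0^{e,l}$. At each time $k\ge1$:

1. Compute $\hat x_k^s$ by the MHE (2) for system (7), with horizon $N^s$ and the parameters of Assumption 1.
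2. For each landmark $l$ for which the horizon ending at $k$ is informative, let $\hat x_k^{e,l}$ be the $z$-component of a minimizer, over $z\in\mathbb X^{e,l}$ and $d_i\in\overline{\mathbb W}^{e,l}$, of
$$
2\eta_{e,l}^M\|z-\hat x_{k-M}^{e,l}\|_{\overline U^{e,l}}^2+\sum_{i=k-M}^{k-1}\eta_{e,l}^{k-i-1}\Big(2\|d_i\|_{Q^{e,l}}^2+\|g_i^l(z,d_i)-y_i^{e,l}\|_{R^{e,l}}^2\Big).\tag{11}
$$
3. For every other landmark, set $\hat x_k^{e,l}=\hat x_{k-1}^{e,l}$.

As in [7], the horizons are chosen so that

$$
4\eta_s^{N^s}\lambda_{\max}(\overline U^s,\underline U^s)<1,\qquad4\eta_{e,l}^M\lambda_{\max}(\overline U^{e,l},\underline U^{e,l})<1\quad\text{for all } l.\tag{12}
$$

Given $l$ and $k$, disjoint informative horizons are selected backwards in time. Let $\tau_1$ be the last time $\le k$ at which an informative horizon ends, and let $\tau_{i+1}$ be the last such time $\le\tau_i-M$. Continue until no such time remains. The number $m=m_k^l\ge0$ of selected horizons is the *informativity index*. Their $mM$ measurement times, in increasing order, are

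$$
s(t)=\tau_{m-\lfloor t/M\rfloor}-M+t-M\lfloor t/M\rfloor,\qquad t\in\mathbb I_{[0,mM-1]}.
$$

Since these are distinct nonnegative integers, $s(t)\ge t$.

**Proposition 1.** *Let Assumption 1 and the horizon conditions (12) hold. Then Algorithm 1 has the following properties.*

1. *The ego-state estimator is RGES for system (7).*
2. *For each landmark $l$ there are $C>0$ and $\lambda\in(0,1)$, depending only on the horizons, discount factors and weight matrices, such that for all $k\ge0$, with $m=m_k^l$,*

$$
\begin{aligned}
\|\hat e_k^{e,l}\|\le C\max\Big\{&\lambda^{mM}\|\hat e_0^{e,l}\|,\quad\min\{m,1\}\,\lambda^{mM}\|\hat e_0^s\|,\\
&\max_{t\in\mathbb I_{[0,mM-1]}}\lambda^{mM-t-1}\|\xi_{s(t)}^{e,l}\|,\\
&\max_{\substack{t\in\mathbb I_{[0,mM-1]}\\ q\in\mathbb I_{[0,s(t)-1]}}}\lambda^{mM-t+q-1}\|w_{s(t)-q-1}^s\|\Big\}.
\end{aligned}\tag{13}
$$

*Proof:* Fix $l$. By (12), any $\lambda<1$ sufficiently close to $1$ is admissible in Theorem 1 for both the ego-state and the landmark parameters. Fix such a $\lambda$, and let $C_s,C_e\ge1$ be the two resulting constants.

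*1)* By Assumption 1, every window of (7) is detectable. With $w_{-1}^s:=\hat e_0^s$, Theorem 1 gives, for every $i\ge0$,

$$
\|\hat e_i^s\|\le C_s\lambda^q\|w_{i-q-1}^s\|\qquad\text{for some } q\in\mathbb I_{[0,i]}.\tag{14}
$$

This is RGES.

*2)* Fix $k$ and keep only the time steps $s(0),\dots,s(mM-1)$. By (9), the remaining data are generated by

$$
z_{t+1}=z_t,\qquad y_{s(t)}^{e,l}=a_{s(t)}^{e,l}\,\overline h^e(\hat x_{s(t)}^s,z_t,\overline\xi_{s(t)}^{e,l}),\qquad z_0=x^{e,l}.
$$

This is a system of the form (1) in the time variable $t$, with known input $(\hat x_{s(t)}^s,a_{s(t)}^{e,l})$ and noise $\overline\xi_{s(t)}^{e,l}$.

Set $\tau_{m+1}:=0$ and $\hat z_{iM}:=\hat x_{\tau_{m+1-i}}^{e,l}$ for $i\in\mathbb I_{[0,m]}$. The landmark estimate is held between informative horizons. Therefore $\hat x_k^{e,l}=\hat z_{mM}$, and for $i\ge1$ the update at time $\tau_{m+1-i}$ uses the prior $\hat z_{(i-1)M}$. For this update, (11) and (10) are thus exactly (2) and (3) for the new system at time $iM$.

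Apply Theorem 1 to the new system at time $mM$. If it returns the index $-1$, then $\|\hat e_k^{e,l}\|\le C_e\lambda^{mM}\|\hat e_0^{e,l}\|$, which gives the first term of (13). Otherwise $m\ge1$ and it returns some $t\in\mathbb I_{[0,mM-1]}$. By (9) and (14), there is then a $q\in\mathbb I_{[0,s(t)]}$ with

$$
\|\hat e_k^{e,l}\|\le C_e\lambda^{mM-t-1}\|\overline\xi_{s(t)}^{e,l}\|\le\sqrt2\,C_e\lambda^{mM-t-1}\max\Big\{\|\xi_{s(t)}^{e,l}\|,\ C_s\lambda^q\|w_{s(t)-q-1}^s\|\Big\}.
$$

The first entry of the maximum gives the third term of (13). The second entry gives the fourth term if $q<s(t)$. If $q=s(t)$, it gives the second term, because $w_{-1}^s=\hat e_0^s$ and $mM-t-1+s(t)\ge mM-1$. In every case, (13) holds with $C=\sqrt2\,C_eC_s/\lambda$. ∎

**Remark 1.** The bound in [7, Prop. 1] is (13) with $m$ in place of $\min\{m,1\}$, and with a separate constant and rate allowed for each of the four terms. Proposition 1 therefore implies that result in full.

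## V. Discussion

### A. Comparison with Existing Proofs

The proof in [7], together with the results of [4] that it cites, has the following steps.

1. For the ego-state, inequality (6) is derived and unrolled into a discounted sum over the whole past [4, Prop. 1, Thm. 1 and Cor. 1].
2. This sum is converted into a maximum by splitting the decay rate and summing a geometric series [4, Cor. 1].
3. Inequality (6) is derived again for the landmarks and unrolled into a double sum over the informative horizons.
4. The ego-state bound is inserted into the double sum, which is then converted into a maximum. This last calculation is only indicated in [7].

In the present proof, (6) is derived once. The choice of $n$ in Theorem 1 replaces both unrollings and both conversions. Since (4) involves a single sample, combining the two estimators takes one substitution, whose four possible outcomes are the four terms of (13).

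Two other MHE analyses use maxima in a related way. Knüfer and Müller [3, Thm. 20] turn a sum-based contraction into a max-based one, which they then iterate. For output-feedback control, Schiller, Buschermöhle and Müller [11, Thm. 11] build a Lyapunov function from a weighted maximum of the last $M$ errors, prove its decrease, iterate, and sum a geometric series. Neither result concerns intermittent landmark updates.

The shorter argument gives up one quantitative detail. In our notation, [4, Cor. 1] has the explicit rate $\rho^{1/(2M)}$ for the initial error and $\rho^{1/(4M)}$ for the noise. Theorem 1 allows any rate in $(\rho^{1/(2M)},1)$ for both, but not the lower endpoint. This does not affect [7, Prop. 1], which asserts only the existence of rates below one.

### B. Role of the Assumptions

In [7], $h^e$ is also assumed to be Lipschitz continuous in the ego-state. The proof there uses this only to bound $\|\overline\xi_k^{e,l}\|$ in terms of $\|\xi_k^{e,l}\|$ and $\|\hat e_k^s\|$. That bound already follows from the definition in (9). Lipschitz continuity may still help in verifying (10) for a particular sensor.

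Optimality enters only in (6). It is enough that each computed trajectory lies in the sets on which detectability is assumed and costs no more than the true trajectory.

A few indices are printed inconsistently in [7], and we have followed the reading used in its proof. The visibility matrix and ego-state estimate in (10) and (11) carry the time index of the corresponding measurement. The landmark prior is $\hat x_{k-M}^{e,l}$, as in the cost function of [7]. The arguments of $\lambda_{\max}$ are ordered as in [4] and [7, Sec. IV].

## VI. Conclusion

Under exponential detectability of the ego-state and the original horizon conditions, both error bounds for the decoupled SLAM scheme of [7] follow from one MHE estimate. That estimate is proved by inspecting the window with the largest discounted error. It is applied on the original time axis for the ego-state and on the concatenated informative horizons for each landmark. The argument relies on the ego-state estimator not using the landmark estimates, and it makes no claim about coupled schemes.
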